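# Exact Variance Collapse of Stein Variational Gradient Descent with Large Dimensional Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much variance Stein variational gradient descent (SVGD) loses on a Gaussian target when the dimension $d$ and the number of particles $n$ grow in proportion. The formula known in this regime covers isotropic targets with $n<d$, and it rests on the unproved assumption that the particles converge to a nearly orthogonal configuration. We analyze the dynamics from a random start, with no such assumption. For smooth radial kernels with the median bandwidth, SVGD follows the gradient flow of a trace-penalized matrix factorization, in which the kernel enters through one scalar $\nu$. For $n>d$ and any well-conditioned target covariance $\Sigma$, the particle covariance settles at the soft-thresholded matrix $(\Sigma-w_\star I)_+$, with $w_\star$ explicit. For the standard Gaussian target and $d/n\to\gamma$, the variance settles at $1/(\max(1,\gamma)+\nu\gamma)$. With the Gaussian kernel and $\gamma>1$, we also prove convergence to a regular simplex as time tends to infinity, which establishes the near-orthogonality assumption. Finally, one explicit change to the diagonal of the kernel matrix removes the collapse for every $\Sigma$ when $n>d$.

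## I. Introduction

Stein variational gradient descent (SVGD) approximates a probability distribution by a system of interacting particles [1]. A kernel average of the score pulls the particles toward regions of high density, while the gradient of the kernel pushes them apart. In large dimensions the particles end up much less dispersed than the target [2], [3]. This failure, called *variance collapse*, makes the method understate uncertainty.

The convergence of SVGD has been studied extensively. Its mean-field limit is analyzed in [4], [5], finite-particle rates are given in [6], [7], and propagation of chaos over long times is treated in [8]. These results are bounds, and they do not give the variance when $n$ is comparable to $d$. Exact descriptions exist for bilinear kernels [9], [10], but these kernels show no collapse on Gaussian targets once $n>d$.

The closest work is that of Ba et al. [3], who consider an isotropic Gaussian target with $d/n\to\gamma>1$. They *assume* that the particles reach a fixed point at which they have nearly equal norms and are nearly orthogonal. Expanding the kernel there, they find the variance $1/((e-1)\gamma)$ for the Gaussian kernel with the median bandwidth. Three questions remain. Does SVGD reach such a point? What happens with more particles than dimensions? Which directions collapse when the target is anisotropic? The fixed-point equations cannot answer these questions, since they have solutions with different variances.

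We answer them by following the trajectory. A kernel matrix built on independent points is close to a linear kernel matrix, plus a multiple of the identity, plus a term of low rank [11]. In ridge regression, centering then leaves a dependence on the kernel through a single scalar [12]. SVGD particles are dependent, so these results do not apply to them. We instead compare SVGD with the flow obtained by linearizing its kernel. As in weak–strong stability arguments [13], only the linearized trajectory has to be regular, because positive definiteness of the kernel controls the terms that are not small. The linearized flow is a nonconvex gradient flow. For $n>d$, a volume argument shows that it leaves its saddle points in a time independent of the dimension.

Section II recalls SVGD and introduces the linearized flow. Section III states the results, Section IV works out examples, and Section V concludes. The proofs are in the appendices.

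*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The entrywise product is $\circ$, the product of the nonzero eigenvalues is $\det_+$, and $P=I_n-\mathbf 1\mathbf 1^T/n$. We write $a\lesssim b$ for $a\le O(b)$, and $c$ for a positive constant that may change between lines. Constants never depend on $n$ or $d$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. $O_p(1)$ means bounded in probability, and "w.h.p." means with probability tending to one.

## II. Background on Stein variational gradient descent

Let the target be $\mathcal N(\mu,\Sigma)$ and put $\Omega=\Sigma^{-1}$. For the radial kernel $f(\|x-x'\|^2/h)$, the SVGD flow is

$$\frac{dx_i}{dt}=\frac1n\sum_{j=1}^n\Big[-K_{ij}\,\Omega(x_j-\mu)+\frac2h f'(r_{ij})(x_j-x_i)\Big],\tag{1}$$

where $r_{ij}=\|x_i-x_j\|^2/h$ and $K_{ij}=f(r_{ij})$ for $i\ne j$. As in [3], the bandwidth $h$ is the current median of $\{\|x_i-x_j\|^2\}_{i<j}$, without the factor $1/\log n$ used in [1]. Standard SVGD has $K_{ii}=f(0)$. We allow a general *self-weight* $K_{ii}=\kappa$, which includes the damped variant of [3]. The median is a Lipschitz function, so (1) has a unique solution as long as $h$ stays away from zero.

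Let $X$ be the $n\times d$ matrix with rows $(x_i-\mu)^T/\sqrt n$. Put $\tau=t/n$ and $H=h/(2n)$, and let $L$ be the graph Laplacian with weights $-f'(r_{ij})/(nH)$. Then (1) becomes

$$\frac{dX}{d\tau}=-KX\Omega+LX.\tag{2}$$

The centered particles are the rows $y_i$ of $Y=PX$, and their Gram matrix is $\Gamma=YY^T$. We study the particle covariance and the average marginal variance,

$$C=Y^TY,\qquad v=\frac1d\operatorname{tr}C.$$

### A. The linearized flow

Define

$$\beta=-f'(1),\qquad \nu=\frac{\kappa-f(1)}{\beta}-1.$$

We compare $Y$ with the solution of

$$\frac{dZ}{d\tau}=\frac\beta q\,Z\big[I-(\bar C+\nu qI)\Omega\big],\qquad Z(0)=Y(0),\tag{3}$$

where $\bar C=Z^TZ$ and $q=\operatorname{tr}\bar C/n$. This is (2) with $L$ replaced by $(\beta/q)P$ and $K$ replaced by

$$\bar K=\frac\beta q\bar\Gamma+\beta\nu I,\qquad \bar\Gamma=ZZ^T.$$

Up to a change of clock and the preconditioner $\Omega$, equation (3) is the gradient flow in $Z$ of

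$$F(\bar C)=\|\bar C-\Sigma\|_F^2+\frac\nu n(\operatorname{tr}\bar C)^2.\tag{4}$$

## III. Main results

### A. Technical assumptions

**Assumption 1 (Growth rate).** As $n,d\to\infty$, we have $d/n\to\gamma\in(0,\infty)$. The eigenvalues $\sigma_1\ge\dots\ge\sigma_d$ of $\Sigma$ stay in a compact subset of $(0,\infty)$.

**Assumption 2 (Kernel function).** The function $f$ is nonconstant and $f(r)=\int_0^\infty e^{-\theta r}\varrho(d\theta)$, where $\varrho$ is a finite positive measure with finite second moment. The self-weight satisfies $\nu\ge0$.

By Schoenberg's theorem [14], such mixtures are exactly the continuous radial kernels that are positive definite in every dimension, apart from the moment condition. They include the Gaussian, inverse multiquadric and rational quadratic kernels. Standard SVGD has $\nu>0$, because $f$ is strictly convex.

**Assumption 3 (Initialization).** The points $x_i(0)$ are independent $\mathcal N(\mu_0,\Sigma_0)$ vectors. Here $\|\mu_0-\mu\|\lesssim\sqrt d$, and the eigenvalues of $\Sigma_0$ stay in a compact subset of $(0,\infty)$.

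### B. Limiting covariance

The first result, proved in Appendix A, reduces SVGD to (3).

**Theorem 1 (Limiting dynamics).** *Under Assumptions 1–3, for every fixed $S$, the solution of (2) exists on $[0,S]$ w.h.p., and*

$$\sup_{\tau\le S}\big(\|Y-Z\|_F+\|C-\bar C\|_F\big)=O_p(1).$$

Both $\|Z\|_F$ and $\|\bar C\|_F$ are of order $\sqrt d$, so the relative error is $O_p(d^{-1/2})$.

Let $r=\min(n-1,d)$. Define $w_\star\ge0$ and $v_\star$ by

$$w_\star=\frac\nu n\sum_{a=1}^r(\sigma_a-w_\star)_+,\qquad v_\star=\frac1d\sum_{a=1}^r(\sigma_a-w_\star)_+.\tag{5}$$

The first equation has a unique solution by monotonicity. Let $\Pi$ be the projection on the row space of $Y(0)$, so that $\Pi=I$ when $n>d$. The next theorem is proved in Appendix B.

**Theorem 2 (Limiting covariance).** *Let Assumptions 1–3 hold. For every $\epsilon>0$ there is $S_0$ such that, for every $S>S_0$, the following hold w.h.p.*

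*(a) In all cases, $\frac1S\int_0^S(v-v_\star)_+\,d\tau\le\epsilon$.*

*(b) If $n>d$, or if $\Sigma$ is a multiple of the identity, then*

$$\sup_{S_0\le\tau\le S}\ \frac1d\big\|C-(\Sigma-w_\star I)_+\Pi\big\|_F^2\le\epsilon.$$

For $\Sigma=I$, the limiting variance is therefore

$$\lim v_\star=\frac{1}{\max(1,\gamma)+\nu\gamma}.\tag{6}$$

Standard SVGD with $f(r)=e^{-r}$ has $\nu=e-2$. Then (6) gives the value predicted in [3] for $\gamma>1$, and the new value $1/(1+(e-2)\gamma)$ for $\gamma\le1$.

**Remark 1.** For $n>d$, every principal direction with variance above $w_\star$ loses the same amount $w_\star$. The directions with variance below $w_\star$ are lost entirely, although there are enough particles to span them.

### C. Convergence to the equilibrium

Theorem 2 lets the dimension grow before the time. The assumption of [3] concerns the opposite order, which is the subject of the next theorem. It is proved in Appendix C.

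**Theorem 3 (Equilibrium).** *Let Assumptions 1 and 3 hold with $\gamma>1$, $\Sigma=I$ and $\|\mu_0-\mu\|\lesssim1$. Take $f(r)=e^{-\theta r}$ with $\theta>0$, and $\kappa=1$. Put $\lambda_\star=\theta/(e^\theta-1)$. Then, w.h.p., the solution of (1) exists for all $t$ and converges as $t\to\infty$. Its limit is a regular simplex centered at $\mu$:*

$$\|x_i-\mu\|^2=(n-1)\lambda_\star,\qquad (x_i-\mu)^T(x_j-\mu)=-\lambda_\star\quad(i\ne j).$$

*In particular, the equilibrium variance is exactly $(n-1)\lambda_\star/d$.*

### D. Parameter tuning

The kernel and the self-weight affect the limit only through $\nu$, so any kernel can be corrected by its self-weight. The following is immediate from Theorem 2(b) and (5).

**Corollary 1.** *Let Assumptions 1–3 hold with $n>d$. If $\kappa=f(1)-f'(1)$, the limiting covariance in Theorem 2(b) is $\Sigma$. For any larger fixed $\kappa$, it is $(\Sigma-w_\star I)_+$ with $w_\star$ bounded away from zero.*

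Lowering the self-weight was proposed in [3], with a value calibrated to the isotropic formula. The value in Corollary 1 depends neither on $\gamma$ nor on $\Sigma$.

## IV. Examples

The numbers below are evaluations of the formulas, not simulations.

### A. Isotropic target

The table gives (6) for standard SVGD, together with the self-weight of Corollary 1.

| $f(r)$ | $\nu$ | $n=10d$ | $n=2d$ | $n=d/2$ | corrected $\kappa$ |
|---|---|---|---|---|---|
| $e^{-r}$ | $e-2$ | 0.933 | 0.736 | 0.291 | $2/e$ |
| $(1+r)^{-1/2}$ | $4\sqrt2-5$ | 0.938 | 0.753 | 0.302 | $5/(4\sqrt2)$ |
| $(1+r)^{-1}$ | $1$ | 0.909 | 0.667 | 0.250 | $3/4$ |

Stationarity alone does not determine these values. Take $f(r)=e^{-r}$ and $n=2d$. The points $\mu\pm\rho e_a$, $a=1,\dots,d$, form a fixed point of (1) when $\rho^2=((n-2)e^{-1}+2e^{-2})/(1-e^{-2})$. Its variance tends to $1/\sinh1\approx0.851$, whereas the table gives $0.736$.

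### B. Anisotropic target

Take $f(r)=e^{-r}$ and $n=2d$, and let half of the eigenvalues of $\Sigma$ equal $10$ and half equal $1$. Then $w_\star\approx1.52$. Standard SVGD reports variance $8.48$ in the first half of the directions and variance zero in the second half. With $\kappa=2/e$ it reports $10$ and $1$.

## V. Concluding remarks

On Gaussian targets in proportional dimension, SVGD follows the gradient flow of the penalized factorization problem (4). This yields the limiting variance at every ratio $d/n$ for isotropic targets, and the full limiting covariance when $n>d$.

The analysis is in continuous time, and it leaves two questions open. For anisotropic targets with $n\le d$, we prove only the upper bound of Theorem 2(a). Outside the setting of Theorem 3, our results describe times $t$ that are arbitrarily large constant multiples of $n$, and they do not exclude further motion on longer scales.

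## Appendix A: Proof of Theorem 1

We use three standard facts.

- The singular values of an $N\times M$ standard Gaussian matrix, $N\ge M$, lie in $[\sqrt N-\sqrt M-u,\sqrt N+\sqrt M+u]$ with probability at least $1-2e^{-u^2/2}$ [15].
- If $O$ is Haar distributed on $SO(N)$ and $g$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathbb P(|g(O)-\mathbb Eg(O)|>u)\le2e^{-cNu^2/\ell^2}$ [16].
- We have $\|A\circ B\|\le\|A\|\|B\|$, and $A\circ B\succeq0$ whenever $A,B\succeq0$ [17].

Introduce the clock $ds=\beta\,d\tau/q$. Then (3) reads

$$\frac{dZ}{ds}=R\,\Omega,\qquad R=Z(\Sigma-wI-\bar C),\qquad w=\nu q.\tag{7}$$

**Lemma 1.** *There is an event $\mathcal A$, determined by $C(0)$ and holding w.h.p., on which $Z$ has rank $r$ and, for all $s\ge0$,*

$$\|Z\|\lesssim1,\qquad-\log{\det}_+\bar C\lesssim n(1+s),\qquad s\lesssim1+\int_0^sq.\tag{8}$$

*Consequently $\tau\lesssim s\lesssim1+\tau$, and $q$ is bounded below on bounded time intervals.*

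*Proof.* Let $\mathcal A$ be the event that the rank condition and the first two bounds hold at $s=0$, with suitable constants. In an orthonormal basis of $\mathbf 1^\perp$, the matrix $Y(0)$ is an $(n-1)\times d$ standard Gaussian matrix times $\Sigma_0^{1/2}/\sqrt n$. The first fact gives the norm bound. By Bartlett's decomposition, $\det_+C(0)$ is at least $(c/n)^r$ times a product of $r$ independent $\chi^2$ variables with distinct degrees of freedom. The logarithm of this lower bound has mean at least $-O(n)$ and variance $O(\log n)$. Hence $\mathcal A$ holds w.h.p.

By (7), $Z(s)$ is $Z(0)$ times an invertible matrix determined by $C(0)$, so the rank is constant. An eigenvalue $\zeta$ of $\bar C$ with unit eigenvector $u$ moves at rate $2\zeta(1-(\zeta+w)u^T\Omega u)$. This rate is negative when $\zeta>\sigma_1$, which bounds $\|Z\|$.

With $\Pi_s$ the projection on the row space of $Z$,

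$$\frac d{ds}\log{\det}_+\bar C=2r-2\operatorname{tr}(\bar C\Omega)-2w\operatorname{tr}(\Pi_s\Omega)\ge2r-O(nq).$$

Integrating gives the second bound because $q\lesssim1$, and the third because $\log\det_+\bar C\lesssim n$. The last claims follow from $\beta\tau=\int_0^sq$ and the arithmetic–geometric mean inequality. ∎

From now on we work on $\mathcal A$. In the rest of this appendix, constants may depend on $S$. Let $\bar\Gamma_{\rm off}$ be the off-diagonal part of $\bar\Gamma$, and set

$$\mathcal I^2=1+\sum_i(\bar\Gamma_{ii}-q)^2+\sum_{i\ne j}\bar\Gamma_{ij}^4,\qquad\epsilon_n=\sqrt{\frac{\log n}n}.$$

**Lemma 2.** *For each $\tau\le S$, $\mathbb E[\mathcal I^2\mathbf 1_{\mathcal A}]\lesssim1$. Moreover, w.h.p. and uniformly on $[0,S]$, all entries of $\bar\Gamma-qI$ are $O(\epsilon_n)$, so that $\mathcal I\lesssim\log n$, and*

$$\|P(\bar\Gamma_{\rm off}\circ\bar\Gamma_{\rm off})P\|\lesssim\epsilon_n.$$

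*Proof.* The law of $Z(0)$ is invariant under rotations of $\mathbf 1^\perp$, and these leave $C(0)$ unchanged. We may therefore replace $\bar\Gamma$ by $O\bar\Gamma O^T$, with $O$ an independent Haar rotation of $\mathbf 1^\perp$, and use only the randomness of $O$.

Each entry is then $O(1)$-Lipschitz in $O$. Its mean is $q$ on the diagonal and $-q/(n-1)$ off the diagonal. Concentration gives the moment bound, and it gives the entrywise bound with failure probability $O(n^{-2})$.

Let $g(x)=\min(x^2,c_0^2\epsilon_n^2)$, where $c_0$ is the constant of the entrywise bound. For a unit vector $u\perp\mathbf 1$, the sum $\sum_{i\ne j}u_iu_jg(\bar\Gamma_{ij})$ is $O(\epsilon_n)$-Lipschitz in $O$. Its mean is $-\mathbb Eg(\bar\Gamma_{12})=O(1/n)$. It is thus $O(\epsilon_n)$ with failure probability at most $10^{-n}$. A $1/4$-net of size at most $9^n$ gives the last bound.

Finally, $\bar\Gamma$ is $O(1)$-Lipschitz in $\tau$ for the operator norm. A union bound over a time grid of mesh $1/n$ gives uniformity. ∎

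The next lemma linearizes the kernel. It assumes nothing about individual pairs of SVGD particles.

**Lemma 3.** *Let $\delta=\|Y-Z\|_F$ and $\mathcal E=\mathcal I+\delta$, and suppose $\mathcal E=o(\sqrt n)$. Then $\|L\|\lesssim1$, and*

$$|H-q|+\Big|\frac{\mathbf 1^TK\mathbf 1}{n^2}-f(1)\Big|\lesssim\frac{\mathcal E}{\sqrt n},\qquad\frac{\|PK\mathbf 1\|}n+\Big\|L-\frac\beta qP\Big\|_F\lesssim\mathcal E.\tag{9}$$

*Moreover, $K=K_0+K_1$ with $K_0\succeq0$, $K_1\succeq(\kappa-f(0))I$, and*

$$\operatorname{tr}(PK_0P)\lesssim\mathcal E^2,\qquad\|K_1-\bar K\|_F\lesssim(1+\|Y\|)\,\mathcal E.\tag{10}$$

*Proof.* The rows of $Z$ satisfy $\|z_i-z_j\|^2-2q=(\bar\Gamma_{ii}-q)+(\bar\Gamma_{jj}-q)-2\bar\Gamma_{ij}$. Since $\|\bar\Gamma\|_F^2\lesssim n$, the triangle inequality gives

$$\sum_{i\ne j}\big(\|y_i-y_j\|-\sqrt{2q}\big)^2\lesssim n\mathcal E^2.$$

By Chebyshev's inequality, three quarters of the distances are within $O(\mathcal E/\sqrt n)$ of $\sqrt{2q}$. This proves the bound on $H$, and it follows that $\sum_{i\ne j}(\sqrt{r_{ij}}-1)^2\lesssim n\mathcal E^2$.

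By Assumption 2, the maps $x\mapsto f(x^2)$ and $x\mapsto f'(x^2)$ are bounded and Lipschitz. The off-diagonal arrays $f(r_{ij})-f(1)$ and $f'(r_{ij})+\beta$ therefore have Frobenius norm $O(\sqrt n\,\mathcal E)$. Their vectors of row sums have norm $O(n\mathcal E)$. This gives (9). The weights of $L$ are $O(1/n)$, so $\|L\|\lesssim1$.

Put $s_{ij}=(\Gamma_{ii}+\Gamma_{jj})/(2H)$ and $(K_0)_{ij}=f(s_{ij})$, and note that $r_{ij}=s_{ij}-\Gamma_{ij}/H$. Let $p_\theta$ have entries $e^{-\theta\Gamma_{ii}/(2H)}$. Then

$$K_0=\int p_\theta p_\theta^T\,d\varrho,\qquad K_1=(\kappa-f(0))I+\int(p_\theta p_\theta^T)\circ\sum_{k\ge1}\frac{(\theta\Gamma/H)^{\circ k}}{k!}\,d\varrho,$$

which proves the two semidefinite inequalities. The function $e^{-\theta x^2}$ is $\sqrt\theta$-Lipschitz. Hence $\|Pp_\theta\|^2\lesssim\theta\sum_i(\|y_i\|-\sqrt q)^2\lesssim\theta\mathcal E^2$, and the trace bound follows.

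Let $a_i=\Gamma_{ii}-q$. For $i\ne j$, the mean value theorem gives $(K_1)_{ij}=\varphi_{ij}\Gamma_{ij}/H$. Here $\varphi_{ij}$ is bounded, and $|\varphi_{ij}-\beta|\lesssim|s_{ij}-1|+|\Gamma_{ij}|$ because $f''$ is bounded. Thus

$$|(K_1-\bar K)_{ij}|\lesssim|\Gamma_{ij}-\bar\Gamma_{ij}|+\big(|a_i|+|a_j|+|H-q|+|\bar\Gamma_{ij}|\big)|\bar\Gamma_{ij}|.$$

On the diagonal, the definition of $\nu$ gives $|(K_1-\bar K)_{ii}|\lesssim|a_i|+|H-q|+|\bar\Gamma_{ii}-q|$.

Now sum the squares. The rows of $\bar\Gamma$ have bounded norm, $\|a\|\le\mathcal I+\|\Gamma-\bar\Gamma\|_F$, and $\|\Gamma-\bar\Gamma\|_F\lesssim(1+\|Y\|)\delta$. This proves (10). ∎

To use (10) we need a bound on $\|Y\|$ that does not involve the current value of $\delta$.

**Lemma 4.** *If the hypothesis of Lemma 3 holds on $[\tau_0,\tau]\subset[0,S]$, then $\|X(\tau)\|\lesssim\|X(\tau_0)\|$.*

*Proof.* For complex $\omega$, let $U_\omega$ solve $dU_\omega/d\tau=(L-\omega K)U_\omega$ with $U_\omega(\tau_0)=I$, where $K$ and $L$ are evaluated along the SVGD trajectory. This matrix is an entire function of $\omega$. Take a fixed contour in the right half-plane that surrounds the spectrum of $\Omega$ at a fixed positive distance. Applying (2) to each eigenvector of $\Omega$ shows that

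$$X(\tau)=\frac1{2\pi i}\oint U_\omega(\tau)X(\tau_0)(\omega I-\Omega)^{-1}d\omega.$$

On the contour, the Hermitian part of $L-\omega K$ is $L-(\operatorname{Re}\omega)K\preceq O(1)I$. Hence $\|U_\omega(\tau)\|\lesssim1$. ∎

We now prove the theorem. Stop the flow when $\delta$ first reaches $\log n$. Until then, w.h.p., $\mathcal E\lesssim\log n$ and $H$ is bounded below.

**The initial layer.** Let $\xi=X^T\mathbf 1$ and $b=PK\mathbf 1/n$. From (2),

$$\frac{d\xi}{d\tau}=-n\Omega\Big(\frac{\mathbf 1^TK\mathbf 1}{n^2}\xi+Y^Tb\Big),\qquad\frac{dY}{d\tau}=-b\,\xi^T\Omega-PKPY\Omega+LY.$$

W.h.p. $\|\xi(0)\|\lesssim n$. Since $f(1)>0$, Lemma 3 gives $\|\xi(\tau)\|\lesssim ne^{-c_1n\tau}+\log^2n$ for some $c_1>0$. Put $\tau_0=\log n/(c_1n)$.

By (10), $\|PKP\|\lesssim\log^2n$. The last two terms of $dY/d\tau$, as well as $dZ/d\tau$, therefore have Frobenius norm $O(\sqrt n\log^3n)$. Their contribution to $\delta$ on $[0,\tau_0]$ is $o(1)$. Using $\|b\|\lesssim\mathcal I+\delta$, we get

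$$\delta(\tau)\le o(1)+O(1)\int_0^\tau ne^{-c_1nu}(\mathcal I+\delta)\,du,\qquad\tau\le\tau_0.$$

Lemma 2 and Grönwall's inequality give $\sup_{\tau\le\tau_0}\delta=O_p(1)$. Let $\Delta=X-Z$, so that $\|\Delta\|_F^2=\delta^2+\|\xi\|^2/n$. Then $\|\Delta(\tau_0)\|_F$ and $\|X(\tau_0)\|$ are $O_p(1)$.

**After the initial layer.** Lemma 4 gives $\sup\|X\|=O_p(1)$ up to the stopping time. Subtracting (3) from (2),

$$\frac{d\Delta}{d\tau}=-K_0X\Omega-K_1\Delta\Omega-(K_1-\bar K)Z\Omega+L\Delta+\Big(L-\frac\beta qP\Big)Z.$$

The bilinear form $(A,B)\mapsto\langle A,K_0B\Omega\rangle$ is symmetric and positive semidefinite. Completing the square and using $Z=PZ$,

$$-\langle X-Z,K_0X\Omega\rangle\le\tfrac14\langle Z,K_0Z\Omega\rangle\lesssim\operatorname{tr}(PK_0P)\lesssim\mathcal E^2.$$

The lower bound on $K_1$ gives $-\langle\Delta,K_1\Delta\Omega\rangle\lesssim\|\Delta\|_F^2$. Lemma 3 bounds the other three terms, so

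$$\frac d{d\tau}\|\Delta\|_F^2\lesssim(1+\|X\|)\big(\mathcal I^2+\|\Delta\|_F^2\big).$$

Since $\int_0^S\mathcal I^2=O_p(1)$, Grönwall's inequality gives $\sup\|\Delta\|_F=O_p(1)$. Hence, w.h.p., the flow is not stopped before $S$. Finally, $\|C-\bar C\|_F\le(\|Y\|+\|Z\|)\delta=O_p(1)$. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1, it suffices to prove the claims for $\bar C$, uniformly over initial conditions in $\mathcal A$. The argument is deterministic. We drop the bars, and a prime denotes $d/ds$. From (4) and (7),

$$F'=-4\operatorname{tr}(R\,\Omega R^T),\qquad F=\|\Sigma\|_F^2-\operatorname{tr}(C\Sigma)-\langle R,Z\rangle.\tag{11}$$

In particular, $\int_0^\infty\|R\|_F^2\,ds\lesssim d$. We first describe the states where $R$ is small.

**Lemma 5.** *Consider any sequence of states of the flow with $d\to\infty$ and $\|R\|_F^2=o(d)$. Then $w\le w_\star+o(1)$ and $v\le v_\star+o(1)$.*

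*Proof.* Let $(\zeta_a,u_a)$ and $(\sigma_b,e_b)$ be the eigenpairs of $C$ and $\Sigma$. Consider the probability measure that puts mass $(u_a^Te_b)^2/d$ at $(\zeta_a,\sigma_b)$. Pass to a subsequence along which it converges to the law of a pair $(\zeta,\sigma)$, and along which $w$, $w_\star$ and $v_\star$ converge. We keep the same letters for the limits.

The integral of $\zeta^2(\sigma-w-\zeta)^2$ against this measure equals $\|Z^TR\|_F^2/d$, which tends to zero. Together with the rank constraint, this gives

$$\zeta\ge0,\quad\zeta\in\{0,\sigma-w\},\quad w=\nu\gamma\,\mathbb E\zeta,\quad\mathbb P(\zeta>0)\le\min(1,1/\gamma).\tag{12}$$

Thus $\mathbb E\zeta\le\phi(w)$, where $\phi(w)=\lim\frac1d\sum_{a\le r}(\sigma_a-w)_+$. The function $w-\nu\gamma\phi(w)$ is strictly increasing and vanishes at $w_\star$, so $w\le w_\star$. If $\nu>0$, dividing by $\nu\gamma$ gives $\mathbb E\zeta\le v_\star$. If $\nu=0$, then $\mathbb E\zeta\le\phi(0)=v_\star$. ∎

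**Part (a).** By Lemma 5, there is $\eta>0$ such that, for large $d$, $\|R\|_F^2\le\eta d$ implies $v\le v_\star+\epsilon/2$. The remaining times have measure $O(1/\eta)$ in the clock $s$. The same holds in the clock $\tau$, since $q\lesssim1$. As $v$ is bounded, (a) follows.

**Reduction of part (b).** If $\Sigma$ is a multiple of the identity and $n\le d$, the flow stays in the row space of $Z(0)$. There it is the same flow in dimension $n-1$. We may therefore assume $n>d$, so that $C$ is invertible.

Put $C_\star=(\Sigma-w_\star I)_+$. The gradient $\nabla F(C_\star)=2(w_\star I-\Sigma)_+$ is positive semidefinite and orthogonal to $C_\star$. Hence

$$\|C-C_\star\|_F^2\le F(C)-F(C_\star)\lesssim\sqrt d\,\|C-C_\star\|_F.\tag{13}$$

Since $F$ decreases, it suffices to show that for each $\epsilon>0$ there is $s_0$ with $F(C(s_0))-F(C_\star)\le\epsilon d$ for all large $d$.

If $\nu=0$, the flow is the bilinear-kernel flow studied in [10]. Direct differentiation gives

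$$\big(\operatorname{tr}(C\Omega)-\log\det C\big)'=-2\|I-C\Omega\|_F^2\le-cF.$$

The differentiated quantity starts at $O(d)$ and is at least $-O(d)$. Hence $F\lesssim d/s$, as required.

Let now $\nu>0$, and suppose the claim fails. Then, along a sequence $d\to\infty$, there are initial conditions in $\mathcal A$ and times $T_d\to\infty$ with $F-F(C_\star)>\epsilon d$ on $[0,T_d]$.

**A long quiet window.** Let $J$ be the largest integer with $2^{2^J}\le T_d$. On one of the intervals $[2^{2^j},2^{2^{j+1}}]$ with $J/2\le j<J$, the function $F$ drops by $O(d/J)$. Call this interval $\mathcal W=[s_d,s_d^2]$. Then $s_d\to\infty$ and

$$\int_{\mathcal W}\|R\|_F^2\,ds=o(d).\tag{14}$$

The function $\|R\|_F^2/d$ is $O(1)$-Lipschitz in $s$, so $\|R\|_F^2=o(d)$ uniformly on $\mathcal W$. By (11), $\operatorname{tr}(C\Sigma)$ varies by $o(d)$ on $\mathcal W$. By the last bound in (8), $q\ge c$ at some point of $\mathcal W$. Since $q$ is comparable to $\operatorname{tr}(C\Sigma)/n$, it is bounded below on all of $\mathcal W$. With Lemma 5, we obtain

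$$c\le w\le w_\star+o(1)\quad\text{on }\mathcal W.\tag{15}$$

**Many unstable directions.** Take the limit (12) of the states at time $s_d$. We claim that $\mathbb P(\zeta=0,\ \sigma>w_\star)>0$. Otherwise $\zeta=\sigma-w$ on $\{\sigma>w_\star\}$, so $w\ge\nu\gamma\,\mathbb E(\sigma-w_\star)_+=w_\star$. Then $w=w_\star$, and (12) forces $\zeta=(\sigma-w_\star)_+$. This means $\|C-C_\star\|_F^2=o(d)$, which contradicts (13).

Define

$$G=\Omega^{1/2}(I+C/w)\,\Omega^{1/2}.$$

We have $\|C\Sigma-\Sigma C\|_F\le2\|Z^TR\|_F=o(\sqrt d)$. So $C$ and $\Omega$ may be commuted inside normalized traces, and the spectral law of $G(s_d)$ tends to that of $(1+\zeta/w)/\sigma$. By the claim, there are constants $b_1<b_2<1/\lim w_\star$ such that $G(s_d)$ has $k\ge cd$ eigenvalues below $b_1$. Let $\mathcal U$ be the span of their eigenvectors.

The matrix $V=Z\Sigma^{1/2}$ has rank $d$ and satisfies $V'=V(I-wG)$. Choose a fixed $n\times k$ matrix $E$ with orthonormal columns in the range of $V(s_d)$, such that $W=V^TE$ has range $\mathcal U$ at time $s_d$. At that time, $\det(W^TW)$ is at least the product of the $k$ smallest eigenvalues of $V^TV$. By (8),

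$$\log\det(W^TW)\ge-O(ds_d)\ \text{ at }s_d,\qquad\log\det(W^TW)\lesssim d\ \text{ always}.\tag{16}$$

We show that this volume grows too fast for (16) to hold.

**The directions remain unstable.** Let $Q(s_d)$ be an orthonormal basis of $\mathcal U$, and evolve it by

$$Q'=-wN,\qquad N=(I-QQ^T)GQ,\qquad B=Q^TGQ.$$

Since $W'=(I-wG)W$, the matrix $Q$ remains an orthonormal basis of the range of $W$. Moreover,

$$\big(\log\det W^TW\big)'=2\operatorname{tr}(I_k-wB),\qquad B'=-2wN^TN+Q^TG'Q.\tag{17}$$

Let $\psi$ be smooth and nonincreasing, equal to $1$ below $b_1$ and to $0$ above $b_2$. Let $\Phi=\big(-\tfrac{d\psi}{db}(B)\big)^{1/2}$ and $A=Z\Omega^{1/2}Q\Phi$. Using $C'=Z^TR\Omega+\Omega R^TZ$,

$$\big(\operatorname{tr}\psi(B)\big)'=2w\|N\Phi\|_F^2-\frac2w\langle A,R\,\Omega^{3/2}Q\Phi\rangle+\frac{w'}{w^2}\|A\|_F^2.$$

Here $|w'|\lesssim\|R\|_F/\sqrt d$ and $\|A\|_F\lesssim\sqrt d$. Therefore

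$$\big(\operatorname{tr}\psi(B)\big)'\ge2w\|N\Phi\|_F^2-O(\|A\|_F\|R\|_F).\tag{18}$$

To bound $A$, rewrite (7) as $R\Omega=Z-(\Gamma+wI)Z\Omega$. Multiplying on the right by $\Sigma-wI-C$ gives

$$(\Gamma+wI)\,Z\Omega(\Sigma-wI-C)=R-R\Omega(\Sigma-wI-C).$$

Since $w\ge c$, the matrix $Z\Omega^{1/2}(I-wG)=Z\Omega(\Sigma-wI-C)\Omega^{1/2}$ has Frobenius norm $O(\|R\|_F)$. Next,

$$A(I-wB)=Z\Omega^{1/2}\big[(I-wG)Q+wN\big]\Phi.$$

On the range of $\Phi$ we have $I-wB\succeq(1-wb_2)I\succeq cI$, by (15). Hence $\|A\|_F\lesssim\|R\|_F+\|N\Phi\|_F$. Inserting this in (18) and using Young's inequality,

$$\big(\operatorname{tr}\psi(B)\big)'\ge-O(\|R\|_F^2).$$

At time $s_d$ we have $\operatorname{tr}\psi(B)=k$. By (14), $\operatorname{tr}\psi(B)\ge k-o(d)$ on $\mathcal W$. So all but $o(d)$ eigenvalues of $B$ stay below $b_2$, and the others are bounded. Thus $\operatorname{tr}(I_k-wB)\ge cd$ on $\mathcal W$. By (17), $\log\det(W^TW)$ increases by at least $cd(s_d^2-s_d)$ across $\mathcal W$. This contradicts (16). ∎

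## Appendix C: Proof of Theorem 3

Here $\beta=\theta e^{-\theta}$ and $\lambda_\star=1/(1+\nu)$. A prime denotes $d/d\tau$, and differential inequalities hold almost everywhere. For this kernel the large part of $K$ has rank one, which allows estimates in the operator norm.

**Separating the rank-one part.** Put

$$\lambda=\frac{\operatorname{tr}\Gamma}{n-1},\qquad M=\frac{\Gamma+\lambda\mathbf 1\mathbf 1^T/n}H,\qquad p_i=e^{-\theta M_{ii}/2},\qquad D=\operatorname{diag}(p).$$

Since $r_{ij}=(M_{ii}+M_{jj})/2-M_{ij}$, we have $K=pp^T+K_2$, where

$$K_2=D\Big(\sum_{k\ge1}\frac{(\theta M)^{\circ k}}{k!}\Big)D.$$

Also $L=\frac\theta{nH}(\operatorname{diag}(K\mathbf 1)-K)$. With $\vartheta=1+\theta/(nH)$, equation (2) becomes

$$X'=-\vartheta pp^TX-AX,\qquad A=\vartheta K_2-\frac\theta{nH}\operatorname{diag}(K\mathbf 1).\tag{19}$$

Consider a region where $\|\Gamma\|\lesssim1$ and $H\ge c$. The median $H$ is $1$-Lipschitz in $\Gamma$ for the operator norm. By the inequality for entrywise products, $D$ and $A=A(\Gamma)$ are bounded and Lipschitz in $\Gamma$ for that norm.

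Set $\xi=X^Tp$, $z=\sqrt n\|\xi\|$ and $\varepsilon=\max_i|\Gamma_{ii}-\operatorname{tr}\Gamma/n|$. Then $\|Pp\|\lesssim\sqrt n\,\varepsilon$. Write $X=Y+\mathbf 1m^T$. The identity $\xi=Y^TPp+(\mathbf 1^Tp)m$ gives $\sqrt n\|m\|\lesssim z/n+\varepsilon$. Projecting (19),

$$Y'=-PAY+O\Big(\varepsilon z+\frac{\|PA\mathbf 1\|}{\sqrt n}\Big(\frac zn+\varepsilon\Big)\Big).\tag{20}$$

While $z\lesssim n$, we have $\|X\|\lesssim1$ and $\|p'\|\lesssim\sqrt n\|Y'\|\lesssim\sqrt n(\|A\|+\varepsilon z)$. Moreover, $\xi'=-\vartheta\|p\|^2\xi-X^TAp+X^Tp'$. If $\varepsilon$ is below a small constant, it follows that

$$z'\le-cnz+O(n\|A\|).\tag{21}$$

The assumption on $\mu_0$ gives $z(0)\lesssim n$ w.h.p., and (21) preserves this bound.

**Reaching a neighborhood of the simplex.** Fix $S$ and evaluate $A$ at $\bar\Gamma$. By Lemma 2, uniformly on $[0,S]$, we have $H=q+o(1)$, $M_{ii}=1+o(1)$ and $(K\mathbf 1)_i/n=e^{-\theta}+o(1)$. Taylor expansion of the entries gives

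$$K_2=\beta M+\beta\nu I+\frac{\theta\beta}{2q^2}\,\bar\Gamma_{\rm off}\circ\bar\Gamma_{\rm off}+o(1).$$

Indeed, the rows of $\bar\Gamma$ have bounded norm, so the Taylor remainder has absolute row sums $O(\epsilon_n)$. The last bound of Lemma 2 then yields

$$PA(\bar\Gamma)P=\Big(\bar K-\frac\beta qI\Big)P+o(1).$$

Let $\delta=\|Y-Z\|$, now in operator norm. While $\delta$ is below a small constant, we have $\varepsilon\lesssim\delta+o(1)$, and (21) gives $z\lesssim1+ne^{-cn\tau}$. Comparing (20) with (3),

$$\delta'\lesssim(1+z)(\delta+o(1)).$$

Since $\int_0^Sz\lesssim1$, Grönwall's inequality gives $\sup_{\tau\le S}\delta=o(1)$ w.h.p.

Because $\gamma>1$, the eigenvalues $\zeta$ of $\bar\Gamma(0)$ on $\mathbf 1^\perp$ lie w.h.p. in a fixed compact subset of $(0,\infty)$. Each obeys the logistic equation $d\zeta/ds=2\zeta(1-w-\zeta)$. Fix a small $\eta>0$. Appendix B shows that $|1-w-\lambda_\star|\le\eta$ for all $s\ge s_0(\eta)$ and all large $d$. Hence, after a bounded further time, all these eigenvalues remain within $2\eta$ of $\lambda_\star$. Choosing $S$ large, we obtain w.h.p.

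$$\|\Gamma-\lambda_\star P\|\le3\eta\quad\text{and}\quad z\le n\qquad\text{on }[S-1,S].\tag{22}$$

**Local contraction.** From here on, constants depend only on $\theta$. Write $\Gamma=\lambda(P+B)$, so that $B=PBP$ and $\operatorname{tr}B=0$. Let $B_{\rm d}$ be the diagonal part of $B$, and suppose that $u=\|B\|+|\lambda-\lambda_\star|$ is small.

We have $H=\lambda(1+\chi)$ with $|\chi|\le\|B\|$, and $M=I+B-\chi I+O(\|B\|^2)$. Expanding the diagonal and off-diagonal parts separately,

$$K_2=(1-e^{-\theta}-\beta\chi)I+\beta B+O(\|B\|^2),$$

$$\frac{(K\mathbf 1)_i}n=e^{-\theta}+\beta\chi+\frac{1-e^{-\theta}-\beta\chi}n-\frac\beta2B_{ii}+O(\|B\|^2).$$

Therefore

$$A=\alpha I+\beta B+\frac{\theta\beta}{2\lambda}B_{\rm d}+O\Big(\|B\|^2+\frac{\|B\|}n\Big),$$

where the scalar $\alpha$ equals $(1-e^{-\theta})(1-\lambda_\star/\lambda)+O(\|B\|)$. In particular, $\|A\|\lesssim u$ and $\|PA\mathbf 1\|\lesssim\sqrt n\|B\|$. We also have $\varepsilon\lesssim\|B\|$.

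Put $\rho=\|B\|+z+1/n$, and suppose that $\rho\le1$. Then (20) gives

$$\Gamma'=-2\alpha\Gamma-2\beta\lambda B-\theta\beta PB_{\rm d}P+O(\rho\|B\|).$$

The matrices $B$ and $PB_{\rm d}P$ have zero trace. Separating the trace,

$$\lambda'=-2(1-e^{-\theta})(\lambda-\lambda_\star)+O(\|B\|),\qquad B'=-2\beta B-\frac{\theta\beta}\lambda PB_{\rm d}P+O(\rho\|B\|).$$

Let $\ell=\|B\|+\|B_{\rm d}\|$. The diagonal part of $PB_{\rm d}P$ is $(1-2/n)B_{\rm d}$. The second term of $B'$ thus adds at most $(\theta\beta/\lambda)\|B_{\rm d}\|$ to $\|B\|'$, and it subtracts the same amount from $\|B_{\rm d}\|'$, up to $O(\|B\|/n)$. So, for large $n$ and as long as $u$ and $z$ are below a small constant,

$$\ell'\le-\beta\ell,\qquad|\lambda-\lambda_\star|'\le-c|\lambda-\lambda_\star|+O(\ell),\qquad z'\le-cnz+O(nu).\tag{23}$$

By (21) and (22), $u(S)+z(S)\lesssim\eta$ for large $n$. The system (23) is triangular. For $\eta$ small enough, $u$ and $z$ therefore remain $O(\eta)$ for all $\tau\ge S$ and decay exponentially.

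By (19), $\|X'\|\lesssim z+u$, so $X$ converges. At the limit, $m=0$ and $XX^T=\lambda_\star P$. Multiplying by $n$ gives the stated inner products. ∎
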